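\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the kriging formula\\ for continuous observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette, Pepelyshev and Zhigljavsky found the best linear unbiased predictor, and its mean squared error, for a regression model with correlated errors observed on a continuum, possibly with derivatives. We deduce their theorems from one identity, which expresses that all linear unbiased predictors have the same covariance with the best linear unbiased estimator of the trend parameter. The identity gives optimality, uniqueness and the error formula together, for values, averages and derivatives alike. The proof is a few lines long, starts from the definitions and inverts no matrix.
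\end{abstract}

\section{Introduction}

Kriging is the prediction of an unobserved part of a random field from an observed part; see \cite{stein} and \cite{chiles}. The usual model is
\begin{equation}\label{model}
y(t)=f^\top(t)\theta+\epsilon(t),
\end{equation}
with a known $\mathbb{R}^m$-valued function $f$, an unknown $\theta\in\mathbb{R}^m$ and a centred error field $\epsilon$ whose covariance kernel $K(t,s)=\E[\epsilon(t)\epsilon(s)]$ is known. For finitely many observations, the best linear unbiased predictor (BLUP) goes back to \cite{goldberger}. It can be written as
\begin{equation}\label{discrete}
\hat y(t_0)=\sum_{i=1}^N\zeta_i\,y(t_i)+\Big(f(t_0)-\sum_{i=1}^N\zeta_i f(t_i)\Big)^{\!\top}\hat\theta ,
\end{equation}
where $\hat\theta$ is the best linear unbiased estimator (BLUE) of $\theta$ and the weights solve $\sum_i K(t_i,t_j)\zeta_i=K(t_0,t_j)$, $j=1,\ldots,N$.

\citet[Theorems 2.1, 2.2 and 3.1]{DPZb} extended \eqref{discrete} to continuous observations, with signed measures in place of weights, and gave a formula for the mean squared error (MSE). They expand the MSE into double integrals, perturb the candidate measure, and remove the cross term by means of an integral equation for the BLUE, whose necessity is a theorem of \cite{DPZa}. The calculation is then repeated for observed derivatives. It proves optimality; the derivation of the MSE formulas is not written out.

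Several other arguments are known for \eqref{discrete}. One uses Lagrange multipliers and a block inverse; see \cite{marinescu} for a recent account. A shorter one splits off the best predictor for known $\theta$ and applies the Gauss--Markov theorem to the rest \citep[Ch.~12]{christensen}. This splitting is also the content of the additivity theorem of \cite{matheron}. A third checks that the prediction error is uncorrelated with all linear statistics of mean zero (\citealp[Sect.~1.5]{stein}; \citealp[Sect.~4.5.2]{pluch}). On each route, optimality is one task, and obtaining the MSE in the form given by \cite{DPZb} is another.

In this paper both tasks are done by a single calculation. We evaluate the expected product of two errors, that of the candidate and that of an arbitrary linear unbiased predictor. The result does not depend on the second predictor, and it is exactly the asserted MSE. We need no integral expansion of the MSE, no characterization theorem for the BLUE, no Gauss--Markov or projection theorem, and no second argument for derivatives.

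The ingredients are classical. The splitting is the one just mentioned, and the fact that a best unbiased estimator is uncorrelated with unbiased estimators of zero, which we reprove in one line, is found in \cite{lehmann} and \citet[Ch.~5]{rao}. Our argument is closest to the third route. For finite designs, derivatives are also treated on the same footing as values by \cite{mukho}. What we contribute is the reduction of the whole result to the identity \eqref{key}.

Sections \ref{sec2} and \ref{sec3} state the results without and with derivatives, and Section~\ref{sec4} contains the proofs. The printed statement for derivatives needs two corrections. They are described in Section~\ref{sec32}, and the examples in the Appendix show that neither can be omitted.

\section{Prediction without derivatives}\label{sec2}

\subsection{Linear statistics}

Integrals of $\epsilon$ are taken in the mean-square sense: for a finite signed measure $Q$, the integral $\int\epsilon(t)Q(dt)$ is the square-integrable random variable satisfying
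\begin{equation}\label{interchange}
\E\Big[V\int\epsilon(t)Q(dt)\Big]=\int\E[V\epsilon(t)]\,Q(dt)
\end{equation}
for every square-integrable $V$. By a measure we always mean a finite signed Borel measure for which this integral and $\int f(t)Q(dt)$ exist, so that $\int y(t)Q(dt)$ is defined. Such measures form a linear space. If $f$ and $K$ are bounded and continuous, for instance, every finite signed Borel measure qualifies.

Let $y$ be observed on a Borel set $\T\subset\mathbb{R}^d$. A linear estimator of $\theta$ has the form $\int_\T y(t)G(dt)$, where $G$ is a vector of $m$ measures. It is a BLUE if its mean is $\theta$ for every $\theta$, and its covariance matrix is smallest, in the non-negative definite order, among all linear estimators with this property.

\subsection{Predicting a value or an average}

Let $\nu$ be a measure with support $\mathcal S\subset\mathbb{R}^d$, and put
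$$
Z=\int_{\mathcal S}y(u)\nu(du),\qquad b=\int_{\mathcal S}f(u)\nu(du),
$$
so that $\E Z=b^\top\theta$. A linear predictor $\hat Z_Q=\int_\T y(t)Q(dt)$ is unbiased if $\E\hat Z_Q=b^\top\theta$ for every $\theta$. A BLUP is a linear unbiased predictor with the least value of $\MSE(\hat Z_Q)=\E(Z-\hat Z_Q)^2$.

\medskip
\noindent{\bf Assumption A.} {\it
\begin{itemize}
\item[(1)] There is a BLUE $\hat\theta=\int_\T y(t)G(dt)$.
\item[(2)] There is a measure $\zeta$ on $\T$ with
\begin{equation}\label{zeta}
\int_\T K(t,s)\zeta(dt)=\int_{\mathcal S}K(u,s)\nu(du)\quad\mbox{for all } s\in\T .
\end{equation}
\end{itemize}}

\begin{theorem}\label{th1}
Under Assumption A, let $D$ be the covariance matrix of $\hat\theta$ and put
$$
c=b-\int_\T f(t)\zeta(dt),\qquad Q_*=\zeta+c^\top G .
$$
Then $\hat Z_{Q_*}$ is a BLUP of $Z$, every BLUP equals it almost surely, and
\begin{equation}\label{mse1}
\begin{split}
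\MSE(\hat Z_{Q_*})={}&\int_{\mathcal S}\!\int_{\mathcal S}K(s,u)\nu(ds)\nu(du)+c^\top Db\\
&-\int_\T\!\int_{\mathcal S}K(t,u)\nu(du)Q_*(dt).
\end{split}
\end{equation}
\end{theorem}

This is Theorem 2.2 of \cite{DPZb}, with uniqueness added. The choice $\nu=\delta_{t_0}$ gives their Theorem 2.1 on prediction at a point. The matrix $D$ may be singular, and $K$ need not be strictly positive definite.

\section{Prediction with derivatives}\label{sec3}

\subsection{The general statement}

Now let \eqref{model} hold on an interval of $\mathbb{R}$, on which $f$ is $q$ times differentiable and $\epsilon$ is $q$ times differentiable in mean square. Write
$$
K_{ij}(t,s)=\frac{\partial^{i+j}K(t,s)}{\partial t^i\,\partial s^j}=\E[\epsilon^{(i)}(t)\epsilon^{(j)}(s)],\qquad 0\le i,j\le q .
$$
The derivative $y^{(i)}$ is observed on a Borel subset $\T_i$ of the interval. These sets may differ, and some may be empty. For a point $t_0$ of the interval and $0\le p\le q$, put
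$$
Z=y^{(p)}(t_0),\qquad b=f^{(p)}(t_0),\qquad \hat Z_Q=\sum_{i=0}^q\int_{\T_i}y^{(i)}(t)Q_i(dt),
$$
where $Q=(Q_0,\ldots,Q_q)$. The conventions of Section~\ref{sec2} apply to $Q_i$ with $f^{(i)}$ and $\epsilon^{(i)}$ in place of $f$ and $\epsilon$. The BLUE and the BLUP are defined as before, within this class of statistics.

\medskip
\noindent{\bf Assumption A$'$.} {\it
\begin{itemize}
\item[(1)] There is a BLUE $\hat\theta=\sum_{i=0}^q\int_{\T_i}y^{(i)}(t)G_i(dt)$, each $G_i$ being a vector of $m$ measures.
\item[(2)] There are measures $\zeta=(\zeta_0,\ldots,\zeta_q)$ with
\begin{equation}\label{zetap}
\sum_{j=0}^q\int_{\T_j}K_{ji}(t,s)\zeta_j(dt)=K_{pi}(t_0,s)\quad\mbox{for all } s\in\T_i,\ 0\le i\le q .
\end{equation}
\end{itemize}}

\begin{theorem}\label{th2}
Under Assumption A$'$, let $D$ be the covariance matrix of $\hat\theta$ and put
$$
c=b-\sum_{i=0}^q\int_{\T_i}f^{(i)}(t)\zeta_i(dt),\qquad Q_{*,i}=\zeta_i+c^\top G_i\quad(0\le i\le q).
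$$
Then $\hat Z_{Q_*}$ is a BLUP of $y^{(p)}(t_0)$, every BLUP equals it almost surely, and
\begin{equation}\label{mse2}
\MSE(\hat Z_{Q_*})=K_{pp}(t_0,t_0)+c^\top Db-\sum_{i=0}^q\int_{\T_i}K_{ip}(t,t_0)Q_{*,i}(dt).
\end{equation}
\end{theorem}

\subsection{Matching the original formulation}\label{sec32}

Theorem \ref{th2} is Theorem 3.1 of \cite{DPZb}. We read the derivatives in their vector $\mathbf K$ as acting on the variable of integration, as they do in Sections 3.3 and 4.2 of that paper. Two differences remain.

First, the last term of their MSE has $K_{i0}$ where \eqref{mse2} has $K_{ip}$. The two agree for $p=0$, the case for which their proof is written. For $p>0$ the derivative in $t_0$ is needed; see Example~\ref{ex2}.

Second, their proof uses \eqref{zetap}, while their assumption displays only the undifferentiated equation
\begin{equation}\label{printed}
\sum_{j=0}^q\int_{\T_j}K_{j0}(t,s)\zeta_j(dt)=K_{p0}(t_0,s)\quad\mbox{for all } s\in\T:=\T_0\cup\ldots\cup\T_q .
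\end{equation}
This is enough when $\T$ is a non-degenerate interval, and more generally in the following situation.

\begin{proposition}\label{prop}
If no point of $\T_1\cup\ldots\cup\T_q$ is isolated in $\T$, then \eqref{printed} implies \eqref{zetap}.
\end{proposition}

If a derivative is observed at an isolated point, a solution of \eqref{printed} need not lead to the BLUP; see Example~\ref{ex1}.

\section{Proofs}\label{sec4}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Each of \eqref{zeta} and \eqref{zetap} says that $Z-\hat Z_\zeta$ is uncorrelated with every observation. Hence, by \eqref{interchange},
\begin{equation}\label{one}
\Cov(Z-\hat Z_\zeta,P)=0\quad\mbox{for every linear predictor }P .
\end{equation}
The candidate $P_*=\hat Z_{Q_*}=\hat Z_\zeta+c^\top\hat\theta$ has mean $(b-c)^\top\theta+c^\top\theta$, so it is unbiased.

Let $P$ be any linear unbiased predictor. Then $R=P-b^\top\hat\theta$ has mean zero for every $\theta$, so adding $\lambda R$ to a component $\hat\theta_k$ leaves $\hat\theta$ linear and unbiased. As $\hat\theta$ is a BLUE, the polynomial $\lambda\mapsto\Var(\hat\theta_k+\lambda R)$ is least at $0$, and its derivative $2\,\Cov(\hat\theta_k,R)$ there vanishes. This holds for each $k$; that is,
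\begin{equation}\label{two}
\Cov(\hat\theta,P)=Db .
\end{equation}
By \eqref{one} and \eqref{two}, $\Cov(Z-P_*,P)=-c^\top Db$. Since $Z-P_*$ has mean zero,
\begin{equation}\label{key}
\E[(Z-P_*)(Z-P)]=\Var(Z)+c^\top Db-\Cov(Z,P_*)=:M .
\end{equation}
The number $M$ does not depend on $P$, and by \eqref{interchange} it is, term by term, the right-hand side of \eqref{mse1} or \eqref{mse2}. Taking $P=P_*$ gives $\MSE(P_*)=M$. For general $P$, squaring $P-P_*=(Z-P_*)-(Z-P)$ then gives
$$
\E(P-P_*)^2=M-2M+\MSE(P)=\MSE(P)-\MSE(P_*).
$$
Thus $\MSE(P)\ge\MSE(P_*)$, with equality only if $P=P_*$ almost surely.
\hfill$\Box$

\begin{remark}
The optimality of $\hat\theta$ enters only through \eqref{two}, and some form of this step is unavoidable. Indeed, \eqref{one} and unbiasedness alone give
$$
\MSE(P_*)=\Var(Z)+c^\top\Cov(\hat\theta,P_*)-\Cov(Z,P_*),
$$
so the MSE formula is equivalent to $c^\top\Cov(\hat\theta,P_*)=c^\top Db$. Any proof of the theorems therefore establishes this case of \eqref{two}. The argument above works equally for every unbiased $P$, which is why optimality needs no further input.
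\end{remark}

\subsection{Proof of Proposition \ref{prop}}

Put $h(s)=\Cov(Z-\hat Z_\zeta,y(s))$. Mean-square differentiability gives $h^{(i)}(s)=\Cov(Z-\hat Z_\zeta,y^{(i)}(s))$ for $i\le q$. So \eqref{printed} says that $h=0$ on $\T$, and \eqref{zetap} says that $h^{(i)}=0$ on $\T_i$ for each $i$. Suppose that \eqref{printed} holds and that $h^{(i)}(s)\ne0$ for some $i\ge1$ and $s\in\T_i$. Let $k$ be the least index with $h^{(k)}(s)\neq0$. By Taylor's formula,
$$
h(u)=h^{(k)}(s)(u-s)^k/k!+o(|u-s|^k)\quad\mbox{as }u\to s .
$$
Hence $h(u)\ne0$ for all $u\ne s$ near $s$, and $s$ is isolated in $\T$, contrary to the hypothesis.
\hfill$\Box$

\section{Appendix: two examples with derivatives}

Take $f=1$, $q=1$, $\T_0=\T_1=\{0\}$, $t_0=2$ and the Mat\'ern $3/2$ kernel $K(t,s)=(1+|t-s|)e^{-|t-s|}$. Then
$$
K_{01}(t,s)=-K_{10}(t,s)=(t-s)e^{-|t-s|},\qquad K_{11}(t,s)=(1-|t-s|)e^{-|t-s|}.
$$
The observations $y(0)$ and $y'(0)$ are uncorrelated and have variance $1$. The linear unbiased estimators of $\theta$ are $y(0)+ay'(0)$, $a\in\mathbb{R}$, so $\hat\theta=y(0)$ and $D=1$.

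\begin{example}\label{ex1}
Let $p=0$. The pair $\zeta=(3e^{-2}\delta_0,\,0)$ satisfies \eqref{printed} but not \eqref{zetap}. It gives $c=1-3e^{-2}$ and $\hat Z_{Q_*}=y(0)$. However, the unbiased predictor $y(0)+ay'(0)$ has mean squared error
$$
\E\big(y(2)-y(0)\big)^2-4ae^{-2}+a^2,
$$
which is least at $a=2e^{-2}$. So $y(0)$ is not the BLUP, and \eqref{printed} cannot replace \eqref{zetap} in general.
\end{example}

\begin{example}\label{ex2}
Let $p=1$. The solution of \eqref{zetap} is $\zeta=(-2e^{-2}\delta_0,\,-e^{-2}\delta_0)$. Here $b=0$ and $c=2e^{-2}$, and the BLUP of $y'(2)$ is $-e^{-2}y'(0)$. Its MSE is $1-e^{-4}$, in agreement with \eqref{mse2}. Replacing $K_{ip}$ in \eqref{mse2} by $K_{i0}$ would give $1+2e^{-4}$, and replacing it by $K_{0i}$ would give $1-2e^{-4}$.
\end{example}

\end{document}
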